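\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\lab}{\bar\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\Trap}{\mathcal{T}}
\newcommand{\Nbh}{\mathcal{U}}
\DeclareMathOperator{\re}{Re}

\title{Bounded and persistent sensitivity of generalized join the shortest queue routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
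Simulations of two heterogeneous processor sharing servers suggest that \textit{generalized join the shortest queue} (GJSQ) routing is near-insensitive to the job-size distribution. We study this property for farms of any size with Poisson arrivals. First, we prove a bound on the mean response time and an exponential tail bound on the number of jobs that hold for any number of servers, any service rates and any load below one, and that depend on the job-size distribution only through its mean. As a consequence, changing the distribution at fixed mean costs at most a factor $C(\gamma)$ more than raising the arrival rate by a factor $1+\gamma$ within capacity. The bounds are not sharp in heavy traffic. Second, we show that the sensitivity need not vanish as the farm grows. In farms with service rates 1 and 3, uniform tie-breaking, many slow servers per fast server and slightly overloaded fast servers, a suitable phase-type distribution makes the mean-field equilibrium unstable. The mean response time then stays a small but fixed amount below that of the exponential case, the servers remain dependent, and a conditional arrival rate differs from its exponential value by an unbounded factor.
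\end{abstract}

\section{Introduction}

\subsection{Motivation}

The queue length distribution of a single processor sharing (PS) server with Poisson input depends on the job sizes only through their mean. A dispatcher that looks at the queue lengths destroys this property. Nevertheless, Gupta et al.~\cite{Gupta} found by simulation that identical PS servers under join the shortest queue (JSQ) routing are \textit{near-insensitive}. Selen, Adan and Kapodistria \cite{SAK} found the same for two servers of unequal speed under GJSQ routing. On this basis they calibrated a \textit{single queue approximation} (SQA) on exponential job sizes and used it for all job-size distributions. They named the extension to more servers as the next step.

Two questions have to be answered before that step is safe. Can an unfavorable job-size distribution make a GJSQ farm arbitrarily slow? And does the remaining sensitivity disappear in a large farm, where each server is expected to see a state-dependent Poisson stream? We show that the answer to both is no.

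\subsection{Related work}

For two servers and exponential job sizes, the equilibrium distribution under GJSQ is derived in \cite{SED}. For general job sizes the evidence for near-insensitivity in \cite{Gupta,GW,SAK} is numerical or heuristic. Bramson \cite{Bramson} proves that subcritical JSQ networks are stable. He also proves tightness for symmetric families of networks, under uniform integrability of the job sizes. We are not aware of an earlier bound for GJSQ that is uniform over all distributions with a given mean.

Several results point to exact insensitivity in large farms. Foss and Stolyar \cite{FS} prove it for identical servers under join the idle queue routing at loads below $1/2$, by a comparison with an infinite-server queue. We use such a comparison as well. See also \cite{Stolyar} for decreasing hazard rates and \cite{LGY} for a class of phase-type distributions. For power-of-$d$ routing to PS servers, asymptotic independence and the insensitive mean-field equilibrium are studied in \cite{BLP,MM,VMM}.

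It is known that a mean-field equilibrium need not describe the stationary regime \cite{BLB}. Oscillations have been found in multiclass networks \cite{RSV}, in load balancing with delayed actions \cite{AP} and in memory-constrained batch service \cite{Ao}. In our example there is one class of jobs, each job visits one server, and the dispatcher acts at once on exact queue lengths.

\subsection{Contributions}

\begin{enumerate}
\item We prove stability and distribution-free performance bounds for every GJSQ farm with load below one (Theorem~\ref{thm:bound}). Only a finite mean is assumed. For any two distributions $G,G'$ with mean one and $0<\gamma\le1$, the mean response times satisfy
\[
\E_{G,\la}[T]\le C\gamma^{-4}\log(2/\gamma)\,\E_{G',(1+\gamma)\la}[T],
\]
provided the arrival rate $(1+\gamma)\la$ is below capacity. The constant $C$ is absolute.
\item We prove that GJSQ is not asymptotically insensitive in general (Theorem~\ref{thm:osc}). The example has service rates 1 and 3, many slow servers per fast server, and an arrival rate just above the capacity of the fast servers. The statement concerns the stationary distributions of the finite systems. The load in the example is below $1/2$, where identical servers are asymptotically insensitive, so the effect is due to heterogeneity.
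\end{enumerate}

We do not prove the accuracy of a few percent that is observed in \cite{SAK} for two servers, and our example does not contradict it.

\subsection{Outline}

Section~\ref{sec:model} introduces the model. The bounds are in Section~\ref{sec:bound} and the example is in Section~\ref{sec:osc}. Section~\ref{sec:conclusion} lists what remains open. The two theorems are proved in the appendices.

\section{Model description}\label{sec:model}

\subsection{Heterogeneous servers}

A farm consists of finitely many PS servers with service rates $s_i>0$. Jobs arrive according to a Poisson process with rate $\la$. Their sizes are independent copies of a positive random variable $X$ with distribution $G$ and mean one. The load $\rho:=\la/\sum_i s_i$ is assumed to be below one. We write $Q_i$ for the number of jobs at server $i$, $N:=\sum_iQ_i$, and $T$ for the stationary response time. By Little's law, $\E[T]=\E[N]/\la$. The distribution with density $1-G$ is denoted by $G_e$.

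\subsection{Routing policy}

An arriving job is sent to a server with the smallest index $(Q_i+1)/s_i$ and stays there. Ties are broken uniformly at random among the tied servers.

\begin{definition}
The \textit{level} of the farm is $m:=\min_i(Q_i+1)/s_i$. The \textit{number of places up to level} $u$ is $\nu(u):=\sum_i\lfloor s_iu\rfloor$.
\end{definition}

Note that $m>u$ implies $N\ge\nu(u)$.

\subsection{Arrival rates}

Let $\pi_i(n)$ be the equilibrium probability of $Q_i=n$. As in \cite{Gupta,SAK}, the \textit{conditional arrival rate} $\la_i(n)$ is the long-run number of arrivals that find $n$ jobs at server $i$, per unit of time that the server spends with $n$ jobs. For exponential job sizes, level crossing gives
\begin{equation}\label{eq:cross}
\la_i(n)\pi_i(n)=s_i\pi_i(n+1).
\end{equation}

\section{Bounded sensitivity}\label{sec:bound}

If every job were served at rate at least $1/u$, the farm would hold at most about $\la u$ jobs. The level should therefore not exceed $u$ when $\nu(u)$ is clearly larger than $\la u$. The difficulty is that one visit to a higher level slows down jobs that may stay arbitrarily long. The next theorem shows that the conclusion is nevertheless correct.

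\begin{theorem}\label{thm:bound}
Let $0<\gamma\le1$, $\Lambda\ge\la$ and $L>0$ satisfy
\begin{equation}\label{eq:cond}
\nu(u)\ge(1+\gamma)\Lambda u\ \text{ for all }u\ge L,\qquad \Lambda L\ge78\gamma^{-3}\log(12/\gamma),
\end{equation}
and put $a:=\gamma^2\Lambda/26$. Then, for every $G$ with mean one, the farm empties at intervals of finite mean. In equilibrium, for all $u\ge L$,
\begin{gather}
\Prob(m>u)\le\Prob\bigl(N\ge(1+\gamma)\Lambda u\bigr)\le2e^{-au},\label{eq:tail}\\
\sum_i\E[(Q_i-s_iu)^+]\le3\la ue^{-au},\qquad \E[T]\le L(1+3e^{-aL}).\label{eq:mean}
\end{gather}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

The proof of point 1 below shows that \eqref{eq:cond} can be met whenever $\rho<1$. Point 2 is a comparison in the style of resource augmentation \cite{KP}.

\begin{proposition}\label{prop:cons}
The following hold for all $G,G'$ with mean one, with an absolute constant $C$.
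\begin{enumerate}
\item Let $F$ be a set of servers with total rate $S_F>\la$, and let $\delta:=1-\la/S_F$. Then
\[
\E_G[T]\le\frac{5|F|+C\delta^{-2}\log(2/\delta)}{S_F-\la}.
\]
\item If $0<\gamma\le1$ and $(1+\gamma)\rho<1$, then $\E_{G,\la}[T]\le C\gamma^{-4}\log(2/\gamma)\,\E_{G',(1+\gamma)\la}[T]$.
\item For $K$ servers of rate 1 and fixed $\rho<1/2$, we have $\sup_G|\E_G[T]-1|\to0$ as $K\to\infty$.
\item Take $K$ servers of integer rate $s\ge2$, $\kappa K$ servers of rate 1, and $\la=bK$ with $s<b<s^2/(s+1)+\kappa/2$. Then
\[
\limsup_{K\to\infty}\ \sup_G\frac{\E_G[T]}{\E_{\exp}[T]}\le\frac{b}{b-1}<\frac{s}{s-1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
1. Use $\nu(u)\ge S_Fu-|F|$ and apply Theorem~\ref{thm:bound} with $\gamma=\delta/4$, $\Lambda=(1-\delta/2)S_F$ and $L=\max\{4|F|/(\delta S_F),\,78\gamma^{-3}\log(12/\gamma)/\Lambda\}$.

\noindent 2. Add servers to $F$ in order of decreasing rate until $S_F\ge(1+\gamma/2)\la$, and let $s$ be the last rate added. Then $\delta\ge\gamma/3$ and $S_F\ge|F|s$, so point 1 gives $\E_{G,\la}[T]\le C\gamma^{-3}\log(2/\gamma)/s$. At arrival rate $(1+\gamma)\la$, servers of rate at most $s$ must do work at rate at least $\gamma\la/2$. Hence $\E[N]\ge\gamma\la/(2s)$ and $\E[T]\ge\gamma/(4s)$ in that system.

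\noindent 3. For integer $s$ and $u\ge1$ we have $\lfloor su\rfloor\ge us^2/(s+1)$. Thus \eqref{eq:cond} holds for large $K$ with $L=1$, $\Lambda=\la$ and a fixed $\gamma$. Clearly $\E[T]\ge1$.

\noindent 4. In the same way $\sup_G\E_G[T]\le1+o(1)$. For exponential sizes, consider the sum of $(s-1-Q_i)^+$ over the fast servers. It increases at rate at most $sK$, and it decreases at rate $bK$ when positive. Therefore
\begin{equation}\label{eq:expvac}
\sum_{i\text{ fast}}\E_{\exp}[(s-1-Q_i)^+]\le s/(b-s).
\end{equation}
On average at least $(b-s)K$ slow servers are busy, so $\E_{\exp}[N]\ge(b-1)K-O(1)$.
\end{proof}

\section{Persistent sensitivity}\label{sec:osc}

We now look more closely at the farm in point 4 with $s=3$. A subscript $f$ refers to a fast server.

\begin{theorem}\label{thm:osc}
Consider $K$ servers of rate 3, $\kappa K$ servers of rate 1, and $\la=(3+\eps)K$. For every sufficiently large integer $\kappa$ there are constants $c,\eps_0>0$ and a mixture $G$ of an Erlang and an exponential distribution, both with mean one, such that the following hold for each fixed $\eps\in(0,\eps_0)$ as $K\to\infty$.
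\begin{enumerate}
\item The mean response time is sensitive: $\liminf\,(\E_{\exp}[T]-\E_G[T])\ge c\eps$.
\item For exponential job sizes, $\pi_f(1)=O(1/K)$ and $\la_f(1)$ grows at least linearly in $K$. Under $G$, $\liminf\pi_f(1)\ge c\eps$ and $\la_f(1)$ is bounded.
\item Under $G$ the servers are not asymptotically independent: for two fast servers $i\ne j$, the indicators of $Q_i\le1$ and $Q_j\le1$ have a covariance with positive lower limit.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:osc}.
\end{proof}

The mechanism is as follows. A fast server that drops to one job has priority and is refilled at once. The remaining arrivals are shared by the idle slow servers and the fast servers with two jobs, which all have index 1. A third job at a fast server shifts the completion times there. This changes the later demand for refills, and hence the later supply of third jobs. For nearly constant job sizes, this feedback amplifies an oscillation whose period is about half a response time. The oscillation grows until the demand for refills periodically exceeds the arrival rate.

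By \eqref{eq:cross}, an SQA that uses the exact conditional arrival rates of the exponential model returns the marginal distributions of that model. Theorem~\ref{thm:osc} shows that its error under $G$ does not tend to zero.

\section{Conclusion}\label{sec:conclusion}

No job-size distribution can make a GJSQ farm with given spare capacity arbitrarily slow, whatever the number of servers. On the other hand, insensitivity and independence can both fail in large heterogeneous farms, and the conditional arrival rates need not be near-insensitive there.

Two quantitative questions remain. For a fixed farm our bound grows like $(1-\rho)^{-3}\log(1/(1-\rho))$, whereas the exponential case has order $(1-\rho)^{-1}$. In the example we take $G$ close to the onset of the oscillation, in order to control it, so the constant $c$ is small. We do not know whether $\E_G[T]/\E_{\exp}[T]$, at equal arrival rates, is bounded by an absolute constant over all farms.

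\appendix

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

Start with an empty farm and fix a horizon $t$. For a process $Z$, write $\langle Z\rangle:=t^{-1}\int_0^t\E[Z(r)]\,dr$. Put $y_i:=Q_i/s_i$, so that each job at server $i$ is served at rate $1/y_i$. Define
\[
B(\ell):=\langle1\{m>\ell\}\rangle,\qquad f(\ell):=\sum_is_i\langle(y_i-\ell)^+\rangle.
\]
We bound each of these functions in terms of the other.

\subsection{Jobs that arrive at a high level}

Call a job \textit{high} if $m>\ell$ just before its arrival. Server $i$ never holds more than $s_i\ell$ jobs that are not high. Indeed, when the youngest of them arrived the others were present, and its index was at most $\ell$. So the high jobs at server $i$ are served at total rate at least $s_i(1-\ell/y_i)^+$. The expected work that high jobs bring during $[0,t]$ is $\la tB(\ell)$. Hence
\[
\sum_is_i\langle(1-\ell/y_i)^+\rangle\le\la B(\ell).
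\]
Since $(y-\ell)^+=\ell(1-\ell/y)^++2\int_\ell^\infty(1-u/y)^+du$, we obtain
\begin{equation}\label{eq:high}
f(\ell)\le\la\ell B(\ell)+2\la\int_\ell^\infty B(u)\,du.
\end{equation}

\subsection{Jobs that are late}

Call a job of size $X$ \textit{late} if it is still present $\ell X$ time units after its arrival. The time that a job has spent in the farm, minus $\ell$ times the service it has received, is the integral of $1-\ell/y_i$ over its stay. So the time it has spent being late is at most the integral of $(1-\ell/y_i)^+$. Summing over the jobs, the number $Z_\ell$ of late jobs satisfies $\langle Z_\ell\rangle\le f(\ell)$.

The other jobs are also present in an infinite-server queue with the same arrivals and service times $\ell X$. Thus
\begin{equation}\label{eq:late}
N\le P_\ell+Z_\ell,
\end{equation}
where at each time $P_\ell$ is Poisson with mean at most $\la\ell$.

\subsection{Combining the bounds}

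Let $u\ge L$, $\ell:=(1+\gamma/3)u$ and $x:=\gamma\Lambda u/3$. If $m>u$, then $N\ge(1+\gamma)\Lambda u=\Lambda\ell+2x$. Bernstein's inequality gives
\[
\Prob(P_\ell\ge\Lambda\ell+x)\le\exp\Bigl(-\frac{x^2}{2(\Lambda\ell+x/3)}\Bigr)\le e^{-au}.
\]
The number $D:=\sup_{u\ge L}e^{au}B(u)$ is finite, because $N$ is at most the number of arrivals in $[0,t]$. By \eqref{eq:high}, \eqref{eq:late} and Markov's inequality,
\[
e^{au}B(u)\le e^{au}\langle1\{N\ge(1+\gamma)\Lambda u\}\rangle\le1+\frac3\gamma\Bigl(\frac43+\frac2{au}\Bigr)e^{-a\gamma u/3}D\le1+\frac D2.
\]
The last step uses $aL\ge(3/\gamma)\log(12/\gamma)>7$. Hence $D\le2$, which gives \eqref{eq:tail} for the time averages. Then \eqref{eq:high} gives $f(u)\le3\la ue^{-au}$, and \eqref{eq:late} gives $\langle N\rangle\le\la L(1+3e^{-aL})$.

\subsection{Stability}

Jobs of size larger than $y$ receive service at average total rate at most $\la\E[X;X>y]$. When $N\le n$, such a job is served at rate at least $\min_is_i/n$. Choosing first $n$ and then $y$ large, independently of $t$, we find
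\[
\langle1\{N\le n,\text{ all sizes present are at most }y\}\rangle\ge1/2.
\]
From such a state the farm is empty $r:=ny/\min_is_i$ time units later with probability at least $e^{-\la r}$. So $\liminf_{t\to\infty}\langle1\{N=0\}\rangle>0$. The process regenerates when it empties, and each cycle contains one empty period of mean $1/\la$. Hence the mean cycle length is finite. Letting $t\to\infty$, the bounds pass to the equilibrium distribution.\qed

\section{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

We change the time unit so that the service rates are $2$ and $2/3$, which does not affect the distribution of the queue lengths. After renaming $\eps$, the arrival rate is $\lab K$ with $\lab:=2+\eps$. We assume $\kappa\ge100$ and $\eps\le0.02$, and put $\theta:=1/(1+\kappa)$.

\subsection{Fluid paths}\label{app:fluid}

For now, let $G$ be any phase-type distribution with mean one, initial row vector $\beta$ and subgenerator $U$, all of whose phases are reachable. Let $\ee:=\beta(-U)^{-1}$ be the equilibrium phase distribution. We write $\one$ for a column of ones.

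The \textit{configuration} of a server is the multiset of the phases of its jobs. For a fast server with $k$ jobs, let $U_k$ be the subgenerator of its phase changes and $D_k$ its matrix of completion rates. Let $J$ be the stochastic matrix that adds a new job. Then $\Omega_k:=U_k+D_kJ$ is the generator of a server whose jobs are replaced upon completion. If $\ee_2$ is the law of two independent phases with law $\ee$, then
\[
\ee\Omega_1=0,\qquad\ee_2\Omega_2=0,\qquad\ee_2D_2=2\ee.
\]

Call a state \textit{regular} if no fast server has more than three jobs, no slow server has more than one, and at least $K$ slow servers are idle. We describe it by $x=(x_0,x_1,x_2,x_3,w)$. Here $x_k$ counts the fast servers with $k$ jobs by configuration, $w$ counts the busy slow servers by phase, and all counts are divided by $K$. Put $v:=2x_0+x_1\one$. In regular states the drift is
\begin{equation}\label{eq:fluid}
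\begin{aligned}
\dot x_0&=x_1D_1-a_0,&\dot x_1&=x_1U_1+a_0\beta+x_2D_2-a_1,\\
\dot x_2&=x_2U_2+a_1J+x_3D_3-\alpha x_2,\quad&\dot x_3&=x_3U_3+\alpha x_2J,\qquad\dot w=\tfrac23wU+q\beta.
\end{aligned}
\end{equation}
Here $a_0$ and the vector $a_1$ are the flows to fast servers with zero and one job, and $p$ is the flow to all other servers. Moreover $\alpha:=p/(x_2\one+\kappa-w\one)$, and $q:=\alpha(\kappa-w\one)\ge p/2$ is the flow to slow servers. The flows are nonnegative and satisfy
\begin{equation}\label{eq:route}
\begin{gathered}
a_0+a_1\one+p=\lab,\qquad a_0=\lab\text{ if }x_0>0,\qquad p=0\text{ if }v>0,\\
a_1\text{ is a multiple of }x_1\text{ if }x_1\ne0.
\end{gathered}
\end{equation}
A \textit{fluid path} is a Lipschitz solution of \eqref{eq:fluid}--\eqref{eq:route}, almost everywhere, in the closure of the regular states. We do not need uniqueness.

The process $x^K$, stopped when it leaves the regular states, is the integral of its drift plus a martingale. Its jumps are $O(1/K)$ and its total jump rate is $O(K)$. So on a fixed interval the martingale exceeds a fixed size with probability exponentially small in $K$. Along any sequence of sample paths on which the martingale tends to zero, a subsequence converges uniformly and its flows converge weakly. The limit is a fluid path, since the conditions in \eqref{eq:route} are linear in the flows and are imposed on open sets.

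Apply Theorem~\ref{thm:bound}, in the original time unit, with $\gamma=L=1$ and $\Lambda=4K$. It shows that in equilibrium $N/K$ is uniformly integrable, and that with probability tending to one the state is regular and $N<8K$. Regularity can only be lost when $N>(\kappa-1)K$. So it holds throughout any fixed interval with probability tending to one. Thus every subsequence of the stationary processes has a further subsequence that converges in law to a stationary random fluid path with $w\one\le8$. We call such a path a \textit{stationary limit}.

\subsection{Linearization}

Define
\[
\xi:=\bigl(x_2+(x_1+x_0\beta)J-\ee_2,\ x_3,\ w\bigr).
\]
It lies in the space $E$ of row vectors $(y_2,y_3,y)$ with $y_2\one+y_3\one=0$. The flows $a_0$ and $a_1$ cancel from the equations for $\xi$ and $v$:
\begin{equation}\label{eq:xi}
\dot\xi=\xi A_0+p\,\bb(x)+x_1B+O(x_0),\qquad\dot v=-\eps+\xi\cc+p+x_1\cc_1+O(x_0),
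\end{equation}
where
\begin{gather*}
(y_2,y_3,y)A_0:=(y_2\Omega_2+y_3D_3,\ y_3U_3,\ \tfrac23yU),\qquad(y_2,y_3,y)\cc:=y_2D_2\one,\\
\bb(x):=\frac{(-x_2,\ x_2J,\ (\kappa-w\one)\beta)}{x_2\one+\kappa-w\one},\quad B:=(\Omega_1J-J\Omega_2,0,0),\quad\cc_1:=D_1-JD_2\one.
\end{gather*}
We have $\bb(x)=\bb_0+O(\|\xi\|+v)$ with $\bb_0:=\theta(-\ee_2,\ee_2J,\kappa\beta)$. On $E$ all eigenvalues of $A_0$ have negative real part, because its first two blocks form a generator with a single recurrent class. Put
\[
A:=A_0-\cc\bb_0,\qquad\chi(z):=\bb_0(z-A_0)^{-1}\cc,\qquad\gb:=\bb_0A+\ee(B-\cc_1\bb_0).
\]

Let $\phi(z):=\E[e^{-zX}]$. Let $r_1,r_2\sim G_e$ and $r_3\sim G$ be independent, with minimum $r_*$, and define
\begin{gather*}
\Psi(z):=\E\Bigl[\sum_{j=1}^3e^{-z(r_j+r_*/2)}-e^{-3zr_*/2}\Bigr],\qquad H(z):=\Psi(z)-\frac{2(1-\phi(z))}z,\\
\Delta(z):=1-\phi(z)+\theta H(z).
\end{gather*}

\begin{lemma}\label{lem:transfer}
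The eigenvalues of $A$ in $\re z\ge0$ are, with multiplicity, the zeros of $1+\chi=\Delta/(1-\phi)$. In particular $1+\chi(0)=\Delta'(0)$. If $z_0\neq0$ is a simple one, with spectral projection $\Pi$, then $\bb_0\Pi\cc\ne0$ and
\[
R:=-\gb\Pi\cc=\frac{z_0-1+\phi(z_0)}{\Delta'(z_0)}.
\]
\end{lemma}

\begin{proof}
We have $\det(z-A)=\det(z-A_0)(1+\chi(z))$. It suffices to compute the transforms below for $\re z>0$. Start a fast server with three jobs of residual sizes $r_1,r_2,r_3$. The first completion occurs at time $3r_*/2$ and is not replaced. Each other job completes at time $r_j+r_*/2$ and starts a renewal process with law $G$. These later completions have Laplace transform $\Psi/(1-\phi)$. For a server started from $\ee_2$ the transform is $2/z$. Hence $\chi=\theta(\Psi/(1-\phi)-2/z)$, as claimed.

Next, $(z-A)^{-1}\cc=(z-A_0)^{-1}\cc/(1+\chi)$. Taking residues gives $\bb_0\Pi\cc=-1/\chi'(z_0)$. Also,
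\[
\gb(z-A)^{-1}\cc=-\bb_0\cc+\frac{(z-\ee\cc_1)\chi+\ee B(z-A_0)^{-1}\cc}{1+\chi}.
\]
A server started from $\ee J$ has initial completion rate $1+G'(0)$, and its completions have transform $1/z+\phi/(1-\phi)$. Therefore
\[
\ee\cc_1=1-G'(0),\qquad\ee B(z-A_0)^{-1}\cc=G'(0)-\frac{z\phi}{1-\phi}.
\]
At $z_0$ the numerator above equals $1-z_0/(1-\phi)$. Divide by $\chi'(z_0)=\Delta'(z_0)/(1-\phi)$.
\end{proof}

\subsection{Choice of the job-size distribution}

For $\sigma\in[1/20,1/5]$ put $\tau:=\sigma\theta^2$. Let $G$ be Erlang with $n$ phases with probability $1-\tau$ and exponential with probability $\tau$, both with mean one.

\begin{lemma}\label{lem:hopf}
For every sufficiently large $\kappa$ there are $n$ and $\sigma_0\in(1/20,1/5)$ such that the following hold for $\sigma\in[1/20,\sigma_0]$. The matrix $A$ has simple eigenvalues $z_0=\mu+i\omega$ and $\bar z_0$ with $\omega>2\pi$ and $\re R>0$. Its other eigenvalues have negative real part. We have $\mu>0$ for $\sigma<\sigma_0$ and $\mu=0$ for $\sigma=\sigma_0$. Finally, $1+\chi(0)>0$, $G_e(1)\ge0.99$ and $\E[X^2]\le1.01$.
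\end{lemma}

\begin{proof}
First replace the Erlang distribution by the constant 1. For $\tau=0$ the variables $r_1,r_2$ are uniform on $[0,1]$ and $r_3=1$. Integration shows that $H$ is then
\[
H_0(z)=\frac{6e^{-z}-2}z+\frac{4-36e^{-z}+32e^{-3z/2}}{3z^2}.
\]
Uniformly on $\re z\ge-1/2$, the function $H_0$ is bounded and $H=H_0+O(\tau)$. Thus
\[
\Delta(z)=1-e^{-z}+\theta H_0(z)+\sigma\theta^2\Bigl(e^{-z}-\frac1{1+z}\Bigr)+O(\theta^3).
\]
Let $\omega_k:=2\pi k$. By Rouch\'e's theorem, for small $\theta$ each disc $|z-i\omega_k|<1/4$ contains one simple zero, and there are no other zeros in $\re z\ge0$. For $k=0$ the zero is $0$, and $\Delta'(0)=1+O(\theta)$. For $k\ne0$ it is $i\omega_k+u_k$, where, uniformly in $k$ and $\sigma$,
\[
u_k=-\theta H_0+\theta^2\Bigl(\frac{H_0^2}2+H_0H_0'-\frac{\sigma z}{1+z}\Bigr)+O(\theta^3),\qquad\text{evaluated at }z=i\omega_k.
\]
For odd $k$ we have $\re H_0=64/(3\omega_k^2)$ and $H_0,H_0'=O(1/|k|)$, so $\re u_k<0$. For even $k$ we have $H_0=4/z$ and $H_0'=-6/z-8/z^2$, so
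\begin{equation}\label{eq:growth}
\re u_k=\theta^2\Bigl(\frac{16}{\omega_k^2}-\frac{\sigma\omega_k^2}{1+\omega_k^2}\Bigr)+O(\theta^3).
\end{equation}
Now $16/\omega_2^2=1/\pi^2$ and $16/\omega_4^2=1/(4\pi^2)$. Hence \eqref{eq:growth} is negative for $|k|\ge4$. For $k=\pm2$ it is positive at $\sigma=1/20$ and negative at $\sigma=1/5$.

At the zero $z_0$ near $z=4\pi i$ we have
\[
z_0-1+\phi(z_0)=z_0+\theta H(z_0)=z+O(\theta^2),\qquad\Delta'(z_0)=1-\frac{2\theta}z-\frac{8\theta}{z^2}+O(\theta^2).
\]
So the expression for $R$ in Lemma~\ref{lem:transfer} has real part $2\theta+O(\theta^2)>0$.

Fix $\theta$ and return to Erlang distributions. As $n\to\infty$, the functions $\Delta$ converge to the one above, locally uniformly in $\re z>-1/2$ and uniformly in $\sigma$. Their zeros in $\re z\ge0$ stay bounded, as we now show.

The density of $G_e$ is nonincreasing and at most one. So $|\int_Ie^{-zr}G_e(dr)|\le2/|z|$ for every interval $I$ and $\re z\ge0$. Write $\Psi$ as a sum over the $j$ that do not attain the minimum. Integrate first over $r_j$ if $j\le2$, and over the minimizing variable if $j=3$. This gives $|\Psi|\le12/|z|$ and $|H|\le16/|z|$. On the other hand $|1-\phi|\ge\tau/2$ for $|z|\ge3$, so the zeros are bounded.

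By Hurwitz's theorem, the conclusions about the zeros in $\re z\ge0$, about $z_0$, and about $R$ and $\Delta'(0)$ persist for large $n$. The zero $z_0$ is continuous in $\sigma$, and we let $\sigma_0$ be the smallest $\sigma$ with $\re z_0=0$. The last two inequalities of the lemma hold since $\tau$ is small and $n$ is large.
\end{proof}

\subsection{Fluid paths near the equilibrium}

Fix $\kappa$ and $n$. Put $\eps_1:=\eps/(1+\chi(0))$ and
\[
V:=v/\eps_1,\qquad P:=p/\eps_1,\qquad\zeta:=(\xi-v\bb_0)/\eps_1+\bb_0A_0^{-1}.
\]
Substitution in \eqref{eq:xi} gives, along every fluid path,
\begin{equation}\label{eq:zeta}
\begin{aligned}
\dot\zeta&=\zeta A+V\gb+P(\bb(x)-\bb_0)+O\bigl((\|x_1-v\ee\|+x_0)/\eps\bigr),\\
\dot V&=-1+\zeta\cc+O(V)+P.
\end{aligned}
\end{equation}

Suppose that $(\zeta,V)$ stays in a fixed bounded set during a time interval of bounded length. We claim that the last two terms of $\dot\zeta$ then have integral $O(\eps)$ in norm. Indeed, $\xi$ and $v$ are $O(\eps)$. Also $P$ is bounded, since $P=0$ where $V>0$ and $\dot V=0$ almost everywhere on $V=0$. So $P(\bb(x)-\bb_0)=O(\eps)$. Next, $\dot x_0\le-1$ where $x_0>0$, so $x_0$ vanishes after a time $O(\eps)$. From then on $a_1\one\ge1$ where $v>0$, and there $y:=x_1-v\ee$ satisfies
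\[
\dot y=y\Omega_1-(a_1\one/v)\,y+O(\eps).
\]
Where $v=0$ we have $y=0$. Hence $\frac d{dt}\|y\|\le C\eps-\|y\|/(C\eps)$, and so $\int\|y\|=O(\eps^2)$. This proves the claim.

Put $Y:=-2\zeta\Pi\cc$ and let $\eta$ be the component of $\zeta$ in the stable subspace of $A$. The pair $(Y,\eta)$ determines $\zeta$. Up to errors of integral $O(\eps)$ in the first two equations,
\begin{equation}\label{eq:normal}
\dot Y=(\mu+i\omega)Y+2RV,\quad\dot\eta=\eta A+O(V),\quad\dot V=-1-\re Y+O(\|\eta\|+V)+P.
\end{equation}
On the stable subspace we use a Euclidean norm with $\|\eta e^{At}\|\le e^{-\mu_1t}\|\eta\|$, where $\mu_1>0$. We scale it so that the vector $\bb_0$ has $|Y|>\|\eta\|$. All constants here are uniform in $\sigma\in[1/20,\sigma_0]$.

We now choose $h>0$ small, then $\sigma<\sigma_0$ such that $\mu\le h^3$, and finally $\eps$ small compared with $\mu$. Define the compact set of states
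\[
\Trap:=\bigl\{x:\ \tfrac12+V\le|Y|\le1+h,\ \ \|\eta\|\le h^{9/8},\ \ V\le h^{5/4}\bigr\}.
\]

\begin{lemma}\label{lem:trap}
A fluid path that starts in $\Trap$ has $\|\xi\|+v=O(\eps)$ on $[0,2]$. At time 2 it satisfies all inequalities that define $\Trap$ strictly.
\end{lemma}

\begin{proof}
Stop the path if $|Y|$ reaches 2, $\|\eta\|$ reaches 1 or $V$ reaches $2h^{5/4}$. Until then
\[
Y(t)=e^{i\omega t}Y(0)+O(h^{5/4}),\qquad\|\eta(t)\|\le e^{-\mu_1t}h^{9/8}+O(h^{5/4}).
\]
Write $e^{i\omega t}Y(0)=-re^{i\psi(t)}$ with $r=|Y(0)|$ and $|\psi|\le\pi$. Then
\begin{equation}\label{eq:V}
\dot V=r\cos\psi-1+O(h^{9/8})+P,
\end{equation}
so $\dot V\le2h-\psi^2/10$ where $V>0$. The total increase of $V$ on $[0,2]$ is therefore $O(h^{3/2})$. Thus the path is not stopped, and $\|\eta(2)\|<h^{9/8}$.

Fix $\psi_0\in(0,1)$, independent of $h$, with $\re(Re^{-i\psi})\ge\frac12\re R$ for $|\psi|\le\psi_0$. While $|\psi|\ge\psi_0/2$, a positive $V$ decreases at a rate bounded away from zero. So $V=0$ whenever $|\psi|\ge\psi_0$, except in an initial interval of length $O(h^{5/4})$. In particular $V(2)=O(h^{3/2})<h^{5/4}$. With $I:=\int_0^2V1\{|\psi|<\psi_0\}\,dt$ we obtain
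\[
|Y(2)|=\Bigl|r-2R\int_0^2Ve^{-i\psi}dt\Bigr|+O(h^3)\le r-I\re R+O(h^{5/2}).
\]
This is below $1+h$ if $r\le1+h/2$. If $r>1+h/2$, then \eqref{eq:V} gives $\dot V\ge h/4$ while $|\psi|\le\sqrt h/2$. Hence $I\ge h^2/(8\omega^2)$, and again $|Y(2)|<1+h$.

The lower bound on $|Y(2)|$ is clear if $r\ge3/4$. If $r<3/4$, then $\dot V\le-1/8$ where $V>0$. So $V(2)=0$ and $\int V\le4V(0)^2$, and therefore
\[
|Y(2)|\ge e^{2\mu}\bigl(r-8|R|V(0)^2\bigr)-O(\eps)\ge\tfrac12e^{2\mu}-O(\eps)>\tfrac12.\qedhere
\]
\end{proof}

While $V=0$, the state is determined by $\zeta$ and solves
\[
\dot\zeta=\zeta A+(1-\zeta\cc)(\bb(x)-\bb_0).
\]
On bounded sets the last term and its derivative in $\zeta$ are $O(\eps)$. So there is an equilibrium $x^*$ with $V=0$ and $(Y^*,\eta^*)=O(\eps)$. Moreover, $\Gamma:=|Y-Y^*|^2-\|\eta-\eta^*\|^2$ satisfies
\begin{equation}\label{eq:cone}
\dot\Gamma\ge\mu\bigl(|Y-Y^*|^2+\|\eta-\eta^*\|^2\bigr).
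\end{equation}
Let $\Nbh:=\{x:|Y|+\|\eta\|+V\le h^2\}$. This set contains $x^*$ and is disjoint from $\Trap$.

\begin{lemma}\label{lem:escape}
A fluid path that starts in $\Nbh$ either converges to $x^*$, or lies in the interior of $\Trap$ during a time interval of length 3. The latter occurs if initially $V=0$ and $\Gamma>0$, and in that case the path is unique up to the end of this interval.
\end{lemma}

\begin{proof}
By \eqref{eq:normal}, $V$ vanishes after a time $O(h^2)$. As long as $|Y|\le0.7$, it then stays zero and $\|\eta\|=O(h^2)$. If $|Y|$ never reaches $0.7$, then $\Gamma$ is bounded, and \eqref{eq:cone} forces convergence to $x^*$. This cannot happen from $V=0$ and $\Gamma>0$. Otherwise $|Y|$ crosses from $0.6$ to $0.7$ at speed $O(\mu)$, which takes longer than 3 time units.
\end{proof}

\subsection{The equilibrium carries no mass}

The next proof compares the probabilities of two rare transitions, as in Freidlin--Wentzell theory \cite{FW}.

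\begin{lemma}\label{lem:nomass}
Every stationary limit has $\Prob(x(0)\in\Nbh)=0$.
\end{lemma}

\begin{proof}
Consider a path that starts in $\Nbh$ at the times $0,2,4,\ldots$. By Lemmas~\ref{lem:trap} and~\ref{lem:escape}, it converges to $x^*$ or eventually stays in $\Trap$. By the Poincar\'e recurrence theorem, $\Nbh\setminus\{x^*\}$ has probability zero. Suppose that $x^*$ has probability $p_0>0$. Then, along the subsequence, there are neighborhoods shrinking to $x^*$ that contain $x^K(0)$ with probability at least $p_0/2$.

There is $c_1>0$ such that, for large $K$ and all starting states in $\Trap$,
\begin{equation}\label{eq:exit}
\Prob(x^K(2)\notin\Trap)\le e^{-c_1K}.
\end{equation}
Indeed, an exit requires the martingale of Section~\ref{app:fluid} to exceed some fixed size. Otherwise a sequence of exiting sample paths would converge to a fluid path that contradicts Lemma~\ref{lem:trap}.

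Uniformize the chain at a rate proportional to $K$, so that each event is an arrival with a fixed probability $c_0$, independently of the past. Take $\delta>0$ small, with $\delta\log(1/c_0)<c_1$. Start in one of the shrinking neighborhoods, and condition on the first $\lceil\delta K\rceil$ events being arrivals. With probability tending to one, they occur within one time unit.

The first $o(K)$ of these arrivals make $v$ zero. By the law of large numbers, the others move $\xi$ along the vector field $\bb(x)$, by $\delta\bb(x^*)+O(\delta^2)$ in total. Since $\bb(x^*)=\bb_0+O(\eps)$, for small $\delta$ the limiting state lies in $\Nbh$ and has $V=0$ and $\Gamma>0$. By Lemma~\ref{lem:escape} there is a fixed integer $j$ such that $x^K(2j)\in\Trap$ with conditional probability tending to one. Stationarity and \eqref{eq:exit} now give
\[
\tfrac14p_0c_0^{\lceil\delta K\rceil}\le\Prob\bigl(x^K(0)\notin\Trap,\,x^K(2j)\in\Trap\bigr)=\Prob\bigl(x^K(0)\in\Trap,\,x^K(2j)\notin\Trap\bigr)\le je^{-c_1K}.
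\]
This is false for large $K$.
\end{proof}

\subsection{The mean number of jobs}

We have not excluded stationary limits that lie far from $x^*$, so the following estimates are global. Fix a stationary limit and put $\iota:=\E[x_0]$.

\begin{lemma}\label{lem:idle}
For the distribution $G$ chosen above, $\iota\le0.3\,\E[v]$.
\end{lemma}

\begin{proof}
Consider a maximal interval on which $x_0>0$, shifted to $(0,D)$. On it $a_0=\lab$ and $a_1=0$. Regard the equation for $x_1$ as a positive linear system with killing rate $a_1\one/x_1\one$. Let $y$ be the part of $x_1$ generated by the input $\lab\beta$ during this interval. The parts that belong to different intervals add up to at most $x_1$.

For $t\le D$ we have $y(t)\one=(\lab/2)G_e(2t)$. Since $\lab>2$, this bounds $D$ by a constant. It also gives $x_0(t)\le1-G_e(2t)$, while $\dot x_0\ge-\lab$ gives $x_0(t)\le\lab(D-t)$. With $D':=\min(D,1/2)$ we find
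\[
\int_0^Dx_0\,dt\le\min\{\lab D^2/2,\ \E[X^2]/4\}\le1.01D'^2.
\]
Concavity of $G_e$ gives $y(t)\one\ge1.98t$ for $t\le D'$. After time $D$, the mass $y\one$ decreases at rate at most $2\lab$. Indeed, killing removes at most $a_1\one\le\lab$, and completions remove at most $\lab$ because $y\le\lab\beta(-U_1)^{-1}$. Hence
\[
\int_0^{D+1}y\one\,dt\ge0.99D'^2+\frac{(1.98D')^2}{4\lab}\ge1.47D'^2.
\]
Summing over the intervals in a long horizon gives $\iota\le0.7\,\E[x_1\one]$. Now use $v=2x_0+x_1\one$.
\end{proof}

Until \eqref{eq:third} the job sizes may be distributed according to $G$ or be exponential. In the exponential case $v=0$ by \eqref{eq:expvac}.

Let $W$ be the mean residual work at the fast servers, which is a linear function of $x$. Then $\dot W=\eps+2x_0-q$. Stationarity of $W$, $w$ and $x_3$ gives
\begin{gather*}
\E[q]=\eps+2\iota,\qquad\E[w\one]=\tfrac32\E[q],\\
\E[x_3\one]=\E[q\varrho(x)],\qquad\varrho(x):=\frac{x_2J(-U_3)^{-1}\one}{\kappa-w\one}.
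\end{gather*}
Consequently, along the subsequence,
\begin{equation}\label{eq:N}
\E[N]/K\to2+\tfrac32\eps+\E[x_3\one]+3\iota-\E[v].
\end{equation}
A server with three jobs, one of which is new, completes a job within mean time $3/2$. So $0\le\varrho\le1/60$. Also, $\E[r_*]=\int(1-G_e)^2dG_e=1/3$. Therefore $\varrho(x)=1/(2\kappa)+O(d)$, where $d:=\|\xi\|+v$.

Suppose that $\E[v]\le\eps$. Then $\E[p]=O(\eps)$. Since $A_0$ is stable, \eqref{eq:xi} gives $\E[d]=O(\eps)$ and $\E|\dot d|=O(\eps)$. Within a horizon $[0,t]$, consider the maximal intervals on which $d>\eps^{1/2}$ and on which $d$ somewhere exceeds $\eps^{1/4}$. Their expected number is at most $2+O(\eps^{3/4}t)$, and their expected total length is $O(\eps^{1/2}t)$. Over each of them $W$ changes by $O(\eps^{1/2})$, except for at most two that meet the ends of the horizon. Integrating $q=\eps+2x_0-\dot W$ over these intervals and letting $t\to\infty$ yields
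\begin{equation}\label{eq:rare}
\E[q;\,d>\eps^{1/4}]\le2\iota+O(\eps^{5/4}).
\end{equation}
Splitting $\E[q\varrho(x)]$ according to whether $d>\eps^{1/4}$, we conclude that
\begin{equation}\label{eq:third}
\bigl|\E[x_3\one]-\eps/(2\kappa)\bigr|\le\iota/15+O(\eps^{5/4}).
\end{equation}
For exponential job sizes the limit in \eqref{eq:N} is thus $N_0+O(\eps^{5/4})$, where $N_0:=2+\frac32\eps+\eps/(2\kappa)$.

Now take the distribution $G$, still with $\E[v]\le\eps$. By \eqref{eq:rare}, $\E[pd]=O(\iota+\eps^{5/4})$. So \eqref{eq:zeta} gives
\[
\E\|\dot\zeta-\zeta A\|\le C(\E[V]+\eps^{1/4}).
\]
The process $\zeta$ is bounded and stationary, and $A$ has no eigenvalue on the imaginary axis. Solving for $\eta$ forward in time and for $Y$ backward gives $\E[|Y|+\|\eta\|]\le C(\E[V]+\eps^{1/4})$, with $C$ independent of $\eps$. By Lemma~\ref{lem:nomass}, $|Y|+\|\eta\|+V>h^2$ almost surely. Hence there is $c_2\in(0,1)$ such that, for small $\eps$,
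\begin{equation}\label{eq:vac}
\E[v]\ge c_2\eps.
\end{equation}
By Lemma~\ref{lem:idle} and \eqref{eq:third}, the limit in \eqref{eq:N} is then at most $N_0-0.08c_2\eps+O(\eps^{5/4})$.

If instead $\E[v]>\eps$, then \eqref{eq:vac} is trivial. In that case $\E[x_3\one]\le(\eps+2\iota)/60\le0.03\,\E[v]$, and the limit in \eqref{eq:N} is at most $N_0-0.07\eps$.

\subsection{Conclusion of the proof}

1. The bounds just obtained hold for every stationary limit. Point 1 follows by Little's law.

\noindent 2. Under $G$, \eqref{eq:vac} and Lemma~\ref{lem:idle} give $\E[x_1\one]\ge0.4c_2\eps$, so $\liminf\pi_f(1)\ge0.4c_2\eps$. Since $\la_f(1)\pi_f(1)\le\la/K$, the rate $\la_f(1)$ is bounded.

For exponential job sizes, \eqref{eq:expvac} gives $\pi_f(0)+\pi_f(1)=O(1/K)$. With probability tending to one, at least $92K$ slow servers are idle. So a fraction at most $1/92+o(1)$ of the arrivals joins a fast server with two jobs. By \eqref{eq:cross} and \eqref{eq:mean}, $\pi_f(2)\ge1/2$ for large $K$. Then \eqref{eq:cross} shows that $\la_f(1)$ grows at least linearly in $K$.

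\noindent 3. Let $Z$ be the fraction of fast servers with at most one job. A job can join a slow server only if $Z=0$, and the slow servers receive at least a fraction $\eps/\lab$ of the jobs. Since Poisson arrivals see time averages, $\Prob(Z=0)\ge\eps/\lab$. Hence $\operatorname{Var}(Z)\ge(\eps/\lab)\E[Z]^2$, which has a positive lower limit by point 2. By exchangeability, the covariance in question equals $\operatorname{Var}(Z)+O(1/K)$.\qed

\end{document}
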